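\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\QO}{Q_{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Modularity Clustering with Vanishing Additive Error:\\
A Constant Factor in Simple Graphs and\\ Conditional Limits in Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing modularity is a standard way to find community structure in networks. Dinh, Li and Thai showed that the problem has no multiplicative approximation unless \textbf{P}~=~\textbf{NP}, and the known additive guarantees for general graphs are void when the maximum modularity $\QO$ is at most $0.3$. We study what can be guaranteed once an arbitrarily small additive error is allowed. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm that finds modularity at least $\QO/10-\epsilon$ in every simple unweighted graph, with no assumption on the degrees. If the edge weights differ by a factor of at most $w$, the same algorithm finds modularity at least $\frac1{10}\max\{\QO/w^2,\ e^{-1/\QO}\}-\epsilon$. Assuming the Small-Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, both terms have the right form. The factor $1/w^2$ can be improved by at most $O(\log^4w)$. With unrestricted weights and any fixed $0<q\le10^{-4}$, no efficient algorithm can guarantee modularity above $e^{-1/(1000q)}$ on graphs with $\QO\ge q$. Finally, deciding whether a simple graph has positive modularity is \textbf{NP}-complete, so some additive error is needed even in simple graphs unless $\mathbf{NP}\subseteq\mathbf{BPP}$.
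\end{abstract}

\section{Introduction}
Social, biological and technological networks often split into groups of nodes with many edges inside the groups and few between them. Such a division is called a \emph{community structure} (CS). The most widely used score for a CS is the \emph{modularity} of Newman and Girvan \cite{NG04}, and many detection methods are heuristics for maximizing it. This optimization problem is known as \emph{modularity clustering}.

Dinh, Li and Thai \cite{DLT} asked how well the maximum modularity $\QO$ can be approximated, and gave two answers. First, in weighted graphs and in multigraphs it is \textbf{NP}-hard to decide whether $\QO>0$, which excludes every multiplicative factor. Second, semidefinite programming finds modularity at least $0.766\,\QO-0.234$. A wide range lies between these answers. The hard instances have modularity tending to zero with their size, so they do not explain what happens when a network has appreciable community structure. The algorithmic bound, on the other hand, does not promise even a positive value when $\QO=0.3$.

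This paper addresses that range. If an arbitrarily small additive error is tolerated, can we recover a constant fraction of $\QO$? If not, how much can we recover? The answers turn out to depend on the edge weights. Let $w$ be the ratio of the largest edge weight to the smallest. Our contributions are as follows.
\begin{itemize}
\item We give a randomized algorithm, polynomial-time for each fixed $\epsilon>0$, that finds in \emph{every} graph a CS $\mathcal C$ with
\begin{equation}\label{eq:main}
Q(\mathcal C)\ \ge\ \frac1{10}\max\Big\{\frac{\QO}{w^2},\ e^{-1/\QO}\Big\}-\epsilon
\end{equation}
(Theorem~\ref{thm:alg}). In simple graphs it achieves $\QO/10-o(1)$ in polynomial time. To our knowledge, this is the first constant factor with vanishing additive error for all simple graphs, and the first guarantee for all weighted graphs that is positive at every fixed $\QO>0$.

\item Assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, we show that both losses in (\ref{eq:main}) are necessary. The best modularity that can be guaranteed in polynomial time on weighted graphs with $\QO\ge q$ is $e^{-\Theta(1/q)}$ for small constant $q$ (Theorem~\ref{thm:exp}). The best factor achievable with arbitrarily small additive error lies between $1/(10w^2)$ and $O(\log^4w/w^2)$ for large constant $w$ (Theorem~\ref{thm:ratio}).

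\item We prove that deciding whether $\QO>0$ is \textbf{NP}-complete in simple graphs (Theorem~\ref{thm:simple}). This removes the parallel edges from the hardness theorem of \cite{DLT}, and shows that $\epsilon$ cannot be dropped from (\ref{eq:main}) unless $\mathbf{NP}\subseteq\mathbf{BPP}$.
\end{itemize}

The central difficulty is the presence of \emph{hubs}, vertices that meet a constant fraction of the edge weight. Placing a hub at random has a constant cost, which may exceed everything that rounding gains. Our hard weighted instances exploit this with just one or two hubs. In a simple graph, however, a hub that is costly to place must have many distinct neighbors. We show that these force enough small stars elsewhere in the graph to form a community, whose modularity matches the cost of the hub (Lemmas~\ref{lem:hubs} and~\ref{lem:stars}).

\textbf{Related work.} Modularity clustering is \textbf{NP}-hard \cite{Brandes} and \textbf{APX}-hard \cite{DD13}. The additive error of about $0.468$ in \cite{DLT} was lowered to $0.42084$ by Kawase, Matsui and Miyauchi \cite{KMM}, and recently to $0.3790$ by Garc\'ia-Soriano and Miyauchi \cite{GM26}. These bounds remain better than (\ref{eq:main}) when $\QO$ is large. Other guarantees concern special classes: logarithmic factors for regular graphs of limited degree and an additive scheme for dense graphs \cite{DD13}, and factors for power-law graphs \cite{DT13}. The Charikar--Wirth algorithm for quadratic forms \cite{CW04} does not apply directly, because the modularity matrix has a negative diagonal. DasGupta and Desai \cite{DDsse} used small-set expansion to obtain a subexponential algorithm for regular graphs. McDiarmid and Skerman \cite{MS} studied which nearly complete graphs have modularity zero.

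We use several known techniques. Our relaxation is essentially the cut relaxation of \cite{AK08}. Lemma~\ref{lem:decor} is a version of global correlation rounding \cite{BRS11,RT12}, for which running times of a similar form appear in \cite{GS12}. Spanning forests were used to bound modularity from below in \cite{PPR17}. The symmetrized product graph in Lemma~\ref{lem:gap} follows \cite{RS10,RST12}, and we analyze it by the inductive method of De, Mossel and Neeman \cite{DMN16}. The closest earlier statement is \cite[Theorem 3.5]{RST12}, which treats edge correlations near $1$, whereas we need a gap at correlations near $0$. The two-hub gadget and the use of two mirrored copies of a \textsf{Max-Cut} instance are adapted from \cite{DLT}.

\textbf{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hard} proves the three hardness results. Section~\ref{sec:alg}, which can be read independently of Section~\ref{sec:hard}, presents the algorithm. Section~\ref{sec:con} concludes.

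\section{Preliminaries}\label{sec:prelim}
A network is a graph $G$ on a set $V$ of $n$ vertices, with a symmetric nonnegative rational adjacency matrix $A$. Let $d_i=\sum_jA_{ij}$ and $2M=\sum_id_i$. We discard isolated vertices. The \emph{weight ratio} $w$ is the largest entry of $A$ divided by its smallest positive entry. A \emph{simple} graph is unweighted and has no loops or parallel edges, so it has $w=1$. A \emph{multigraph} has integer weights and no loops. Put
\[
P=\frac{A}{2M},\qquad p_i=\frac{d_i}{2M},\qquad B=P-pp^{T}.
\]
Write $P(S,T)=\sum_{i\in S,j\in T}P_{ij}$ and $p(S)=\sum_{i\in S}p_i$, and define
\[
\beta(S)=P(S,S)-p(S)^2=\one_S^TB\one_S .
\]
A CS is a partition $\mathcal C$ of $V$. Its modularity is $Q(\mathcal C)=\sum_{S\in\mathcal C}\beta(S)$, and $\QO\in[0,1)$ is the maximum. We read $e^{-1/0}$ as $0$.

Since $B\one=0$, we have $\beta(S)=\beta(V\setminus S)$. Hence the cut $\{S,V\setminus S\}$ has modularity $2\beta(S)$. One side has $p\le1/2$, so $\beta(S)\ge-1/4$. Giving each community of an optimal CS an independent random sign shows, as in \cite{DT13}, that
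\begin{equation}\label{eq:two}
\QO\le\max_{x\in\{\pm1\}^V}x^TBx=4\max_S\beta(S).
\end{equation}
Deleting an $o(1)$ fraction of the edge weight changes every $\beta(S)$ by $o(1)$, uniformly in $S$.

\emph{Gaussian facts.} Let $Z,Z'$ be standard normal variables with correlation $r$. By Plackett's formula \cite{Pl54}, the indicators of $Z>t$ and $Z'>t$ have covariance
\begin{equation}\label{eq:plackett}
C_t(r)=\int_0^r\frac{e^{-t^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds,
\qquad\text{so}\qquad |C_t(r)|\le\frac{\arcsin|r|}{2\pi}\le\frac{|r|}4 .
\end{equation}
For correlation $\rho\in(0,1)$ let $J_\rho(x,y)=\Pr[Z\le\Phi^{-1}(x),\,Z'\le\Phi^{-1}(y)]$, where $\Phi$ is the normal distribution function. This function is smooth on $(0,1)^2$, is $1$-Lipschitz in each variable, and is at least $xy$. Formula (\ref{eq:plackett}) and Gaussian hypercontractivity \cite{OD14} give, respectively,
\begin{equation}\label{eq:J}
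J_\rho(\mu,\mu)\le\mu^2+\frac{\arcsin\rho}{2\pi}
\qquad\text{and}\qquad J_\rho(\mu,\mu)\le\mu^{2/(1+\rho)} .
\end{equation}
The second derivatives of $J=J_\rho$ satisfy $J_{xx},J_{yy}<0$ and $J_{xx}J_{yy}=\rho^2J_{xy}^2$; see \cite{MN15,DMN16}. Hence
\begin{equation}\label{eq:hess}
J_{xx}u^2+2\rho J_{xy}uv+J_{yy}v^2\le0\qquad\text{for all real }u,v.
\end{equation}

\emph{Small-set expansion.} Here and in Section~\ref{sec:hard}, measures, expectations, norms and inner products $\ip{\cdot}{\cdot}$ on a finite set refer to the uniform probability measure. The SSEH \cite{RS10} states that for every $\zeta>0$ there is $\delta>0$ such that the following cases are \textbf{NP}-hard to distinguish, given a regular graph on a set $U$ with random walk matrix $K$ and with $\delta|U|$ an integer.
\begin{itemize}
\item YES: some set $S$ of measure $\delta$ has $\ip{\one_S}{K\one_S}\ge(1-\zeta)\delta$.
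\item NO: every set $S$ of measure $\delta$ has $\ip{\one_S}{K\one_S}\le\zeta\delta$.
\end{itemize}
One may assume $\delta\le\zeta$ \cite[Remark 5.5]{RST12}.

\section{Limits of Approximation}\label{sec:hard}
We first show that an additive error is needed even in simple graphs. We then derive a gap problem from the SSEH, and attach hubs to it to obtain the two bounds for weighted graphs.

\subsection{Inapproximability in Simple Graphs}

\begin{theorem}\label{thm:simple}
It is \textbf{NP}-complete to decide whether a simple graph has $\QO>0$.
\end{theorem}
\begin{IEEEproof}
Membership in \textbf{NP} is clear. We reduce from \textsf{Max-Cut} \cite{GJS76}: does a simple graph $F$ with $n_0$ vertices and $m_0$ edges have a cut of size at least $k$, where $k\le m_0$?

\emph{Reduction:} Let $c=4k-2m_0-n_0-1$. Adding a disjoint $4$-cycle to $F$ and $4$ to $k$ preserves the answer and raises $c$ by $4$, so assume $c\ge0$. The \emph{core} consists of two disjoint copies of $F$ and $2c$ isolated vertices. It has $n_1=2n_0+2c$ vertices. Add $n_1^6$ disjoint \emph{padding edges} on new vertices, and let $G$ be the complement of the resulting graph.

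Let $Z=\one\one^T-A$. This is the identity plus the adjacency matrix of the core and padding. For $S\subseteq V$ put $x=|S|/n$ and $y=\one_S-x\one$. Since $B\one=0$ and $\one^Ty=0$,
\begin{equation}\label{eq:compl}
\beta(S)=y^TBy=-\frac{y^TZy}{2M}-(p^Ty)^2 .
\end{equation}
A padding edge $e$ contributes $(|S\cap e|-2x)^2$ to $y^TZy$. If $S$ cuts $k_1$ and $k_2$ edges in the two copies of $F$, then $\chi=2\one_S-\one$ satisfies
\begin{equation}\label{eq:core}
\sum_{i,j\in\text{core}}Z_{ij}\chi_i\chi_j=n_1+4m_0-4(k_1+k_2)=4(2k-k_1-k_2)-2 .
\end{equation}

($\rightarrow$) Suppose $F$ has a cut of size at least $k$. Let $S$ contain one side of this cut in the first copy, the other side in the second copy, $c$ of the $2c$ extra core vertices, and one end of each padding edge. Then $x=1/2$ and $y=\chi/2$, and $p^Ty=0$ by symmetry. By (\ref{eq:core}), $y^TZy\le-1/2$. Thus $\beta(S)>0$.

($\leftarrow$) Suppose all cuts of $F$ have size at most $k-1$, so that (\ref{eq:core}) is always at least $6$. By (\ref{eq:two}) and (\ref{eq:compl}), it suffices to prove $y^TZy\ge0$ whenever $x\le1/2$. Put $z=1/2-x$.
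\begin{itemize}
\item Suppose $x\le1/(2n_1)$. The row sums of $Z$ are at most $n_1$, so $y^TZy\ge|S|-2xn_1|S|\ge0$.
\item Suppose $z\le1/(2n_1^2)$. Since $y_iy_j\ge\chi_i\chi_j/4-z$, the core contributes at least $6/4-zn_1^2>0$. The padding contributes a sum of squares.
\item Otherwise $2x$ is at distance at least $n_1^{-2}$ from every integer. The padding contributes at least $n_1^6n_1^{-4}=n_1^2$, and the core at least $-n_1^2$.
\end{itemize}
Hence $\QO=0$.
\end{IEEEproof}

\subsection{A Gap Problem from Small-Set Expansion}
For a symmetric stochastic matrix $N$, write $\cov(f)=\ip f{Nf}-(\E f)^2$. Below, $o(1)$ refers to growing instance size with all parameters fixed.

\begin{lemma}\label{lem:gap}
Assume the SSEH. Fix rational $\rho,\mu_0\in(0,1)$ and $\xi>0$. Given a symmetric stochastic matrix $N$ on a set $L$, it is \textbf{NP}-hard to distinguish the following cases.
\begin{itemize}
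\item YES: some $f:L\to\{0,1\}$ has $|\E f-\mu_0|\le\xi$ and $\cov(f)\ge\mu_0^{2-\rho}-\mu_0^2-\xi$.
\item NO: every $f:L\to\{0,1\}$ has $\ip f{Nf}\le J_\rho(\E f,\E f)+\xi$.
\end{itemize}
This holds even if all entries of $N$ are $o(1)$ and have a common denominator polynomial in $|L|$.
\end{lemma}
\begin{IEEEproof}
Choose constants $\gamma,\alpha,\tau,\zeta>0$ in this order, each sufficiently small in terms of $\rho,\mu_0,\xi$ and the earlier ones. Let $(U,K)$ be a small-set expansion instance with parameters $\zeta,\delta$. We may assume that $|U|$ is large.

\emph{Reduction:} Put $R=\lceil\ln(1/\mu_0)/\delta\rceil$, $R'=\lfloor(1-\gamma)R\rfloor$ and $L=U^R$. Generate $X,X'\in L$ with independent coordinate pairs, as follows.
\begin{itemize}
\item For $i\le R'$, pick $a_i\in U$ uniformly. With probability $\rho$ set $a_i'=a_i$, and otherwise pick $a_i'$ uniformly and independently. Let $X_i$ and $X_i'$ be independent random neighbors of $a_i$ and $a_i'$.
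\item For $i>R'$, pick $X_i$ and $X_i'$ uniformly and independently.
\end{itemize}
Apply independent uniformly random coordinate permutations to $X$ and $X'$, and let $N/|L|$ be the distribution of the resulting pair. In the rest of the proof, $X$ and $X'$ denote the tuples before permutation.

The matrix $N$ is symmetric and stochastic. Since $R$ is constant, it is computable in polynomial time and has a polynomial common denominator. The coordinate $X'_R$ is uniform and independent of $X$, so every entry of $N$ is at most $R/|U|=o(1)$.

($\rightarrow$) Let $S$ be the set in a YES instance, and let $f$ indicate the tuples with no coordinate in $S$. Then $\E f=(1-\delta)^R$. For $i\le R'$, Cauchy--Schwarz gives
\[
\Pr[X_i,X_i'\in S]\ge\rho\|K\one_S\|^2\ge\rho(1-\zeta)^2\delta .
\]
Therefore
\[
\ip f{Nf}\ge\big(1-2\delta+\rho(1-\zeta)^2\delta\big)^{R'}(1-2\delta)^{R-R'} .
\]
As $\zeta\to0$, the mean tends to $\mu_0$ and this bound tends to $\mu_0^{2-\rho(1-\gamma)}$. The YES condition follows for small $\gamma$ and $\zeta$.

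($\leftarrow$) Consider a NO instance and any $f$. Let $\bar f$ be the average of $f$ over coordinate permutations, and put $h=\alpha+(1-2\alpha)\bar f$. Define martingales with values in $[\alpha,1-\alpha]$ by
\[
g_i=\E[h(X)\mid a_1,\dots,a_i],\qquad g_i'=\E[h(X')\mid a_1',\dots,a_i'] .
\]
Write $J=J_\rho$. Since $|h-\bar f|\le\alpha$ and $xy\le J(x,y)$,
\begin{equation}\label{eq:ends}
\ip f{Nf}\le\E J(g_{R'},g'_{R'})+2\alpha,\qquad J(g_0,g_0')\le J(\E f,\E f)+2\alpha .
\end{equation}

Fix $i\le R'$ and condition on all $(a_j,a_j')$ with $j<i$. The next increments are $D(a_i)$ and $D'(a_i')$, for mean-zero functions $D,D'$ on $U$, and $\E[D(a_i)D'(a_i')]=\rho\ip D{D'}$. Expand $J$ around $(g_{i-1},g'_{i-1})$. The linear terms have mean zero, and the quadratic terms have nonpositive mean by (\ref{eq:hess}). Thus, under this conditioning,
\begin{equation}\label{eq:step}
\E J(g_i,g_i')\le J(g_{i-1},g'_{i-1})+C\big(\E|D|^3+\E|D'|^3\big),
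\end{equation}
where $C$ depends only on $\rho$ and $\alpha$.

We now bound $\E|D|^3$. The same argument applies to $D'$. The function
\[
\psi(x_i,\dots,x_R)=\E[h(X_1,\dots,X_{i-1},x_i,\dots,x_R)\mid a_1,\dots,a_{i-1}]
\]
is symmetric, takes values in $[0,1]$, and has mean $g_{i-1}$. Let $\varphi(x)=\E[\psi\mid x_i=x]-g_{i-1}$. Then $|\varphi|\le1$ and $D=K\varphi$. By symmetry, $\varphi(x_i),\dots,\varphi(x_R)$ are the projections of $\psi-\E\psi$ onto the single coordinates. They are orthogonal and there are at least $\gamma R$ of them. Hence
\[
\|D\|^2\le\|\varphi\|^2\le\frac1{\gamma R}\le c\delta,\qquad\text{where } c=\frac1{\gamma\ln(1/\mu_0)} .
\]

The sets $T_1=\{|\varphi|>\tau\}$ and $T_2=\{|D|>2\tau\}$ therefore have measure at most $c\delta/\tau^2$. Split each into at most $k=\lceil3c/\tau^2\rceil$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$, so the NO condition gives $\ip{\one_{T_2}}{K\one_{T_1}}\le k^2\zeta\delta$. On the other hand, $|D|\le\tau+K\one_{T_1}$, so $K\one_{T_1}\ge\tau$ on $T_2$. Thus $T_2$ has measure at most $k^2\zeta\delta/\tau$, and
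\[
\E|D|^3\le\delta\,(2c\tau+k^2\zeta/\tau).
\]
Since $R\delta\le1+\ln(1/\mu_0)$, the errors in (\ref{eq:step}) sum to at most
\[
2C\big(1+\ln(1/\mu_0)\big)(2c\tau+k^2\zeta/\tau).
\]
Our order of choices makes this at most $\xi/2$, with $4\alpha\le\xi/2$. Now (\ref{eq:ends}) gives the NO condition.
\end{IEEEproof}

\subsection{Inapproximability in Weighted Graphs}
For $\mu_0=1/2$ and small $\rho$, Lemma~\ref{lem:gap} separates covariance about $\frac{\ln2}4\rho$ from covariance about $\frac1{2\pi}\rho$. Note that $\frac1{2\pi}<\frac16<\frac{\ln2}4$. We add two hubs so that separating them costs the equivalent of covariance $\rho/6$. If they are kept together, only exponentially small communities are profitable in a NO instance.

\begin{theorem}\label{thm:exp}
Assume the SSEH. For every fixed $0<q\le10^{-4}$, it is \textbf{NP}-hard to distinguish multigraphs with $\QO\ge q$ from multigraphs with $\QO\le e^{-1/(1000q)}$.
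\end{theorem}
\begin{IEEEproof}
Choose a rational $\rho\in[620q,690q]$. Then $\rho<1/2$ and $2^{-1/\rho}\le e^{-1/(1000q)}$. Take $(L,N)$ from Lemma~\ref{lem:gap}, with $\mu_0=1/2$ and $\xi$ sufficiently small in terms of $\rho$.

\emph{Reduction:} Let $V=L\cup\{s,t\}$. Define a symmetric $P$ by
\[
P_{ij}=\frac{N_{ij}}{8|L|},\qquad P_{si}=P_{ti}=\frac c{|L|}\quad(i,j\in L),\qquad P_{st}=\frac\rho{24},\qquad P_{ss}=P_{tt}=0,
\]
where $\frac18+4c+\frac\rho{12}=1$. Then $\lambda:=p(L)=\frac18+2c=\frac9{16}-\frac\rho{24}\ge\frac12$ and $p_s=p_t=(1-\lambda)/2$.

Every cut has a side of the form $S$ or $S\cup\{s\}$ with $S\subseteq L$. Writing $f=\one_S$ and $\mu=\E f$, we have
\begin{align}
\beta(S)&=\tfrac18\ip f{Nf}-\lambda^2\mu^2\le\tfrac18\big(\ip f{Nf}-2\mu^2\big),\label{eq:A}\\
\beta(S\cup\{s\})&=\tfrac18\ip f{Nf}+2c\mu-\big(\tfrac12+\lambda(\mu-\tfrac12)\big)^2\nonumber\\
&=\tfrac18\big(\cov(f)-\tfrac\rho6\big)-\big(\lambda^2-\tfrac18\big)\big(\mu-\tfrac12\big)^2.\label{eq:B}
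\end{align}

($\rightarrow$) In the YES case, some $f$ has $|\mu-\frac12|\le\xi$ and $\cov(f)\ge(2^\rho-1)/4-\xi\ge\frac{\ln2}4\rho-\xi$. By (\ref{eq:B}),
\[
\QO\ge2\beta(S\cup\{s\})\ge\frac\rho4\Big(\frac{\ln2}4-\frac16\Big)-O(\xi)\ge\frac\rho{610}>q .
\]

($\leftarrow$) Consider the NO case. Since $\rho<1/2$, we have $\arcsin\rho<\pi\rho/3$. The first bound in (\ref{eq:J}) then makes (\ref{eq:B}) negative for small $\xi$. For (\ref{eq:A}), put $z=\mu^{2/(1+\rho)}$. The second bound in (\ref{eq:J}) gives $8\beta(S)\le z-2z^{1+\rho}+\xi$. The expression $z-2z^{1+\rho}$ is positive only if $z<2^{-1/\rho}$, so it is always at most $2^{-1/\rho}$. Hence
\[
\QO\le4\max\beta\le\tfrac12\big(2^{-1/\rho}+\xi\big)\le\tfrac34\,e^{-1/(1000q)} .
\]

Finally, delete the loops, whose total weight is $o(1)$, and clear denominators. Both bounds have constant slack, and the result is a multigraph with polynomially many edges.
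\end{IEEEproof}

\subsection{Inapproximability with a Bounded Weight Ratio}

\begin{theorem}\label{thm:ratio}
Assume the SSEH. There are absolute constants $c_1,c_2>0$ such that the following holds for every sufficiently large fixed integer $w$. For graphs with edge weights in $\{1,w\}$, it is \textbf{NP}-hard under randomized reductions to distinguish
\[
\QO\ge\frac{c_1}{\ln^2w}\qquad\text{from}\qquad\QO\le\frac{c_2\ln^2w}{w^2}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\rho=1/\lceil5\ln w\rceil$, $x=\rho/100$ and $d=\lfloor w/20\rfloor$. Take $(L,N)$ from Lemma~\ref{lem:gap}, with $\mu_0=1-x$ and $\xi\le w^{-2}$ sufficiently small. Put $\ell=|L|$.

\emph{Reduction:} Join one new vertex to each vertex of $L$ by an edge of weight $w$. Sample $d\ell$ pairs $(i,j)$ independently from $N/\ell$, and for each add $1$ to $A_{ij}$ and to $A_{ji}$. The expected number of loops and repeated edges is $O(d^2\ell\max N_{ij})=o(\ell)$. We delete them at the end. With probability $1-o(1)$ this changes every $\beta(S)$ by $o(1)$, so we analyze the graph before deletion.

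Let $\theta=d/(w+d)\in[\frac1{22},\frac1{21}]$. For $S\subseteq L$ of measure $\mu$, let $Z_S$ count the samples with both ends in $S$. Then
\[
P(S,S)=\frac{\theta Z_S}{d\ell},\qquad \E Z_S=d\ell\,\ip{\one_S}{N\one_S},\qquad
p(S)^2\ge\Big(\frac{1-\theta}2\Big)^2\mu^2\ge4\theta\mu^2 .
\]

($\rightarrow$) Let $S$ be the complement of the set in the YES case. Its measure $\mu$ is within $\xi$ of $x$. Complementing preserves $\cov$, so
\[
\ip{\one_S}{N\one_S}\ge(1-x)^2\big((1-x)^{-\rho}-1\big)-\xi\ge\rho x/2 .
\]
Also $\E\,p(S)=\mu(1+\theta)/2\le x$. By Chebyshev's inequality, with probability $1-o(1)$,
\[
\beta(S)\ge\rho x/44-x^2-o(1)\ge\rho^2/10^4 .
\]

($\leftarrow$) Since $Z_S$ is binomial, $\E e^{Z_S}\le e^{2\E Z_S}$, and so $\Pr[Z_S\ge2\E Z_S+y]\le e^{-y}$. There are at most $(e/\mu)^{\mu\ell}$ sets of measure $\mu$. Take $y=\mu\ell\ln(e/\mu)+\ln(10\ell)$, and apply a union bound and (\ref{eq:J}). With probability at least $0.9$, all nonempty $S\subseteq L$ satisfy
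\[
\frac{\beta(S)}\theta\le\Big(2\mu^{2/(1+\rho)}-3\mu^2\Big)+\Big(\frac{\mu\ln(e/\mu)}d-\mu^2\Big)+2\xi+o(1).
\]
As in the previous proof, the first bracket is at most $2(2/3)^{1/\rho}\le2w^{-2}$. The second is at most $\ln^2(ed^2)/(4d^2)$ if $\mu\ge d^{-2}$, and at most $\ln(ed^2)/d^3$ otherwise. Every cut has a side contained in $L$, so (\ref{eq:two}) gives $\QO=O(\ln^2w/w^2)$.
\end{IEEEproof}

An algorithm that returns modularity at least $\alpha\QO-\epsilon$, with $\alpha>(c_2/c_1)\ln^4w/w^2$ and $\epsilon$ small enough, would distinguish these two cases. Under the SSEH it cannot run in polynomial time unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

\section{Approximation Algorithm}\label{sec:alg}
We now prove (\ref{eq:main}). Given $\epsilon\in(0,1)$, put $\eta=1/\lceil10/\epsilon\rceil$ and $\delta=\eta^3$. As is customary, we treat semidefinite programming and Gaussian sampling as exact. For matrices write
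\[
X\bullet Y=\sum_{i,j}X_{ij}Y_{ij},\qquad \|X\|^2=\sum_{i,j}p_ip_jX_{ij}^2 .
\]

\subsection{Decorrelating the Relaxation}
The first step splits a relaxed cut into vertex biases $m_i$ and a covariance matrix $W$ that is nearly zero on a typical pair of vertices.

\begin{lemma}\label{lem:decor}
In time $(1/\delta)^{O(\delta^{-4})}$ times a polynomial in the input size, we can find $m\in[-1,1]^V$ and $W\succeq0$ such that $W_{ii}=1-m_i^2$ for all $i$, $\|W\|\le\delta$, and
\[
m^TBm+P\bullet W\ge\QO-\delta .
\]
\end{lemma}
\begin{IEEEproof}
For each multiple $q$ of $\delta$ in $[0,1]$, we grow a search tree whose nodes are compact convex sets. The root is
\[
\{(m,X):\ X\succeq mm^T,\ \ X_{ii}=1\ \forall i,\ \ B\bullet X\ge q\}.
\]
Empty nodes are discarded. Use the Euclidean norm given by $\|(m,X)\|^2=\sum_ip_im_i^2+\|X\|^2$. This quantity is at most $2$ on the root. At each node, compute the point $z=(m,X)$ of minimum norm by semidefinite programming, and put $W=X-mm^T$. If $\|W\|\le\delta$, the node is a \emph{successful} leaf.

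Otherwise the positive semidefinite matrix $(\sqrt{p_ip_j}\,W_{ij})$ has trace at most $1$ and Frobenius norm above $\delta$. It therefore has a unit eigenvector $v$ with eigenvalue above $\delta^2$. Put $\ell_i=\sqrt{p_i}\,v_i$. For each multiple $c$ of $\delta$ in $[-1,1]$, create a child by adding the linear constraint
\[
F_c(m',X'):=\ell^TX'\ell-2c\,\ell^Tm'+c^2\le\delta^2/4 .
\]
The function $F_c$ is $3$-Lipschitz, and $F_c(z)=\ell^TW\ell+(\ell^Tm-c)^2>\delta^2$. Hence each point $z'$ of the child has $\|z'-z\|\ge\delta^2/4$. Because $z$ has minimum norm in a convex set containing $z'$,
\[
\|z'\|^2\ge\|z\|^2+\|z'-z\|^2\ge\|z\|^2+\delta^4/16 .
\]
The depth is thus at most $32/\delta^4$, which gives the running time.

Let $x\in\{\pm1\}^V$ maximize $x^TBx$. By (\ref{eq:two}), the root with $q=\delta\lfloor\QO/\delta\rfloor$ contains $(x,xx^T)$. Since $|\ell^Tx|\le1$ and $F_c(x,xx^T)=(\ell^Tx-c)^2$, this point passes to some child at every branching. So this tree has a successful leaf. Return a successful leaf with the largest $q$. It satisfies
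\[
\QO-\delta\le B\bullet X=m^TBm+P\bullet W-p^TWp\le m^TBm+P\bullet W .
\]
\end{IEEEproof}

Fix these $m$ and $W$. Let $H=\{i:p_i>\eta\}$ be the set of \emph{hubs}, so $|H|<1/\eta$. Let $L$ be the set of vertices outside $H$ that have a neighbor outside $H$. A vertex with a loop counts as its own neighbor. Define
\[
a=m^TBm,\qquad b=\sum_{i,j\in L}P_{ij}W_{ij}\le1 .
\]
For $i\in H$ we have $W_{ii}\le\|W\|/p_i\le\eta^2$, and hence $|W_{ij}|\le\eta$ for all $j$. Every edge lies inside $L$ or touches $H$. Therefore
\begin{equation}\label{eq:ab}
\QO\le a+b+2\eta .
\end{equation}

\subsection{Rounding}
To recover $a$, choose independent signs $x_i$ with means $m_i$, and let $S_{\rm ind}=\{i:x_i=1\}$. Then
\begin{equation}\label{eq:ind}
4\,\E\beta(S_{\rm ind})=a+\sum_iB_{ii}W_{ii}\ge a-\sum_ip_i^2W_{ii}\ge a-\delta,
\end{equation}
because $p_iW_{ii}\le\delta$ for every $i$.

To recover $b$, sample a centered Gaussian vector $(g_i)_{i\in L}$ with covariances $r_{ii}=1$ and $r_{ij}=W_{ij}$ for $i\ne j$. This is possible because raising the diagonal of $W$ keeps it positive semidefinite. For $t>0$ put
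\[
S_t=\{i\in L:g_i>t\},\qquad u_t=1-\Phi(t),\qquad\kappa_t=\frac{e^{-t^2}}{2\pi}.
\]

\begin{lemma}\label{lem:gauss}
Let $t^2\ge1/6$, $T\subseteq H$ and $f=u_t\one_L+\one_T$. Then
\[
\E\beta(S_t\cup T)\ge f^TBf+\kappa_tb-\eta .
\]
\end{lemma}
\begin{IEEEproof}
We first show that $C_t(r)\ge\kappa_tr$ on $[-1,1]$. The integrand in (\ref{eq:plackett}) is at least $\kappa_t$ for $s\ge0$. It remains to see that it is at most $\kappa_t$ at $s=-z$, for $0<z<1$. This follows from
\[
\ln\frac1{\sqrt{1-z^2}}\le\frac{z^2}{2\sqrt{1-z^2}}\le\frac z{6(1-z)}\le\frac{t^2z}{1-z}.
\]
The first step uses $\ln y\le(y-1/y)/2$ for $y\ge1$. The second is equivalent to $9z^2(1-z)\le1+z$. Here the left side is at most $1$ for $z\le1/3$, and is always at most $4/3$.

Now $\E\beta(S_t\cup T)=f^TBf+\sum_{i,j\in L}(P_{ij}-p_ip_j)C_t(r_{ij})$. Since $P_{ij}\ge0$ and $r_{ij}\ge W_{ij}$, the terms with $P_{ij}$ sum to at least $\kappa_tb$. By (\ref{eq:plackett}) and Cauchy--Schwarz,
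\[
\sum_{i,j\in L}p_ip_j|C_t(r_{ij})|\le\frac14\Big(\|W\|+\sum_{i\in L}p_i^2\Big)\le\frac{\delta+\eta}4\le\eta .
\]
\end{IEEEproof}

\subsection{Placing the Hubs}
If $\beta(L)\ge0$, then $T=\emptyset$ gives $f^TBf\ge0$ in Lemma~\ref{lem:gauss}. The next two lemmas handle the case $\beta(L)<0$. Let $\omega$ be the smallest positive entry of $P$, and put
\[
\lambda=p(L),\qquad\sigma=\frac{\omega|L|}\lambda\le1 .
\]
In a simple graph, $1/\sigma$ is the average degree of the vertices in $L$. Up to $O(\eta)$, the first lemma places the hubs at cost $w^2\sigma^2/4$, and the second finds a different set with $\beta\ge\sigma^2/4$.

\begin{lemma}\label{lem:hubs}
Suppose $\beta(L)<0$. For every $u\in(0,1]$ there is $T\subseteq H$ such that $f=u\one_L+\one_T$ satisfies
\[
f^TBf\ge-\frac{w^2\sigma^2}4-P(H,H).
\]
\end{lemma}
\begin{IEEEproof}
For $y\in[0,1]^H$ define, with $\theta=P(L,L)$,
\[
\Psi(y)=u^2\theta+2u\sum_{s\in H}y_sP(s,L)-\Big(u\lambda+\sum_{s\in H}y_sp_s\Big)^2 .
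\]
Since $f^TBf=\Psi(\one_T)+P(T,T)$, it suffices to find an integral $y$ with $\Psi(y)$ at least the stated bound.

We first find a good fractional point. Put $h=p(H)$ and $\nu=P(H,H)$. Counting all edges, and then those that meet $L$, gives
\[
1=\theta+2h-\nu,\qquad\lambda=\theta+P(L,H).
\]
From $\theta<\lambda^2$ we get $P(L,H)>\lambda(1-\lambda)\ge\lambda h$. Thus $h>0$, and $v=P(L,H)/h$ lies in $(\lambda,1]$. Moreover,
\[
v-\lambda=v(1-h)-\theta\le1-h-\theta=h-\nu\le h .
\]
So the constant vector $y_s=u(v-\lambda)/h$ is feasible. Using $\lambda=\theta+vh$ and $1-2h=\theta-\nu$, its value is
\[
u^2\big(\theta+2v(v-\lambda)-v^2\big)=u^2\big(\theta(1-v)^2-v^2\nu\big)\ge-\nu .
\]

Now take a maximizer $y$ of $\Psi$ with the fewest fractional coordinates. It has at most one. Indeed, given two, we could vary them while keeping $\sum_sy_sp_s$ fixed. Along this line $\Psi$ is affine, hence constant by maximality, and we could move until one of the two becomes integral.

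If $y_s$ is fractional, then $\partial\Psi/\partial y_s=0$, so
\[
uP(s,L)=p_s\Big(u\lambda+\sum_{s'\in H}y_{s'}p_{s'}\Big)\ge p_su\lambda .
\]
Every entry of $P$ is at most $w\omega$. Hence $p_s\le w\omega|L|/\lambda=w\sigma$. Because the derivative vanishes, rounding $y_s$ to the nearest integer lowers $\Psi$ by at most $p_s^2/4\le w^2\sigma^2/4$.
\end{IEEEproof}

\begin{lemma}\label{lem:stars}
Suppose $\beta(L)<0$. In polynomial time we can find $S_{\rm star}\subseteq L$ with $\beta(S_{\rm star})\ge\sigma^2/4-4\eta$.
\end{lemma}
\begin{IEEEproof}
Ignoring loops, take a minimal edge cover of the non-isolated vertices of $G[L]$. Its components are stars with at least two vertices. Each remaining vertex of $L$ has a loop, and we treat it as a star by itself. Every star $Z$ satisfies $P(Z,Z)\ge\omega|Z|$. Summing gives $\lambda^2>P(L,L)\ge\sigma\lambda$, so $\lambda>\sigma$.

List the stars in nondecreasing order of $p(Z)/|Z|$, and list the vertices within each star in nondecreasing order of $p_i$. Replacing each $p_i$ by the average over its star decreases no prefix sum and makes the whole sequence nondecreasing. So every prefix $S_0$ has average at most $\lambda/|L|$, that is,
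\[
\omega|S_0|\ge\sigma\,p(S_0).
\]

Let $S_0$ be the shortest prefix with $p(S_0)\ge\sigma/2$. Form $S_{\rm star}$ by adding the center of the last star that $S_0$ meets. Then $p(S_{\rm star})\le\sigma/2+2\eta$. The part taken from the last star is itself a star or a single vertex. Since $\omega\le\eta$,
\[
P(S_{\rm star},S_{\rm star})\ge\omega(|S_0|-1)\ge\sigma^2/2-\eta .
\]
Thus $\beta(S_{\rm star})\ge\sigma^2/2-\eta-(\sigma/2+2\eta)^2\ge\sigma^2/4-4\eta$.
\end{IEEEproof}

\subsection{Performance Guarantee}
Algorithm~\ref{alg} collects these constructions.

\begin{algorithm}[ht]
\caption{Decorrelate and Round}\label{alg}
\begin{algorithmic}[1]
\State If $n\le\eta^{-4}$, return an optimal CS by exhaustive search.
\State Compute $m,W$ by Lemma~\ref{lem:decor}, and then $H$, $L$ and $b$.
\State Start a list of candidate sets with $\emptyset$ and $S_{\rm ind}$.
\State Add $S_t\cup T$ for $t^2=1/6$ and every $T\subseteq H$.
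\State If $b>0$, add $S_t$ for $t^2=1/(2b)$.
\State If $\beta(L)<0$, add $S_{\rm star}$.
\State Run steps 3--6 independently $n/\eta$ times in all. Return the cut of the candidate with the largest $\beta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $\epsilon\in(0,1)$ and every graph with weight ratio $w$, Algorithm~\ref{alg} returns, with probability at least $1-e^{-n}$, a CS $\mathcal C$ with
\[
Q(\mathcal C)\ge\frac1{10}\max\Big\{\frac{\QO}{w^2},\ e^{-1/\QO}\Big\}-\epsilon .
\]
Its running time is $(2/\epsilon)^{O(\epsilon^{-12})}$ times a fixed polynomial in the input size.
\end{theorem}
\begin{IEEEproof}
The running time follows from Lemma~\ref{lem:decor} and $|H|<1/\eta$. Assume $n>\eta^{-4}$ and $q:=\QO>0$, since otherwise the guarantee is immediate.

Let $Y_0$ be the expected modularity of the best cut in one run of steps 3--6. This modularity lies in $[0,1]$, so it is at least $Y_0-\eta$ with probability at least $\eta$. Hence $Q(\mathcal C)\ge Y_0-\eta$ with probability at least $1-e^{-n}$. Put $Y=Y_0+8\eta$. It suffices to prove $Y\ge q/(10w^2)$ and $Y\ge e^{-1/q}/10$. By (\ref{eq:ab}) and (\ref{eq:ind}),
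\begin{equation}\label{eq:qY}
q\le2Y+b .
\end{equation}

\emph{The linear bound.} If $w>1/\eta$, then $q/(10w^2)\le\eta\le Y$. So assume $w\le1/\eta$. Since $\omega\le\min_ip_i\le1/n<\eta^4$, we have
\[
P(H,H)\le|H|^2w\omega\le\eta .
\]
Take $t^2=1/6$, for which $2\kappa_t=e^{-1/6}/\pi>1/4$. If $\beta(L)\ge0$, Lemma~\ref{lem:gauss} with $T=\emptyset$ gives $2\kappa_tb\le Y$. If $\beta(L)<0$, Lemmas~\ref{lem:gauss} and~\ref{lem:hubs} give $2\kappa_tb\le Y+w^2\sigma^2/2$, and Lemma~\ref{lem:stars} gives $\sigma^2/2\le Y$. In both cases $b\le4(1+w^2)Y$. By (\ref{eq:qY}),
\[
q\le(6+4w^2)Y\le10w^2Y .
\]

\emph{The exponential bound.} If $b<3q/4$, then (\ref{eq:qY}) gives $Y\ge q/8\ge e^{-1/q}/10$. Otherwise take $t^2=1/(2b)\ge1/2$ and $T=\emptyset$ in Lemma~\ref{lem:gauss}. The Gaussian tail bound $u_t^2\le\kappa_t/t^2$ and the inequality $\beta(L)\ge-1/4$ yield
\[
f^TBf=u_t^2\beta(L)\ge-\kappa_tb/2 .
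\]
Therefore
\[
Y\ge\kappa_tb=\frac{b\,e^{-1/(2b)}}{2\pi}\ge\frac{3q}{8\pi}e^{-2/(3q)}\ge\frac e{8\pi}e^{-1/q}>\frac1{10}e^{-1/q},
\]
where we used $xe^{1/x}\ge e$ with $x=3q$.
\end{IEEEproof}

The running time remains polynomial for $\epsilon=(\log n)^{-1/13}$. In particular, every simple graph can be clustered in randomized polynomial time with modularity at least $\QO/10-o(1)$.

\section{Conclusion}\label{sec:con}
In simple graphs, the failure of every constant approximation factor is confined to instances of vanishing modularity: a tenth of the optimum can always be found up to an additive $o(1)$. Weights change the picture. Under the SSEH and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, the best factor with arbitrarily small additive error is $w^{-2+o(1)}$ for large fixed weight ratio $w$. Under the same assumptions and with unrestricted weights, the best guarantee at a small constant optimum $q$ is $e^{-\Theta(1/q)}$.

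We have not determined the optimal constant for simple graphs or the constant in this exponent, and the dependence of our running time on $\epsilon$ is far from practical. It also remains open whether Theorems~\ref{thm:exp} and~\ref{thm:ratio} can be proved without the SSEH.

\end{document}
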